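\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\Var{\mathrm{var}}
\def\irr{\mathrm{irr}}
\def\dL{d_{\mathrm L}}
\def\R{\mathbb{R}}

\title{\bf A central limit theorem for overlaps with sub-Poisson moments, and randomization inference under algorithmic designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pair-switching rerandomization, like many algorithmic designs, is easy to sample from and hard to analyze. Fisher randomization tests are exact under any design when the treatment effect is constant. When effects vary, their reference distribution is contaminated by a weighted inner product of two independent assignments. We prove a central limit theorem for such inner products that needs no independence between coordinates, symmetry, or convexity. Suppose that the inner product of two independent copies of a random vector has limiting $L^k$ norms of order $o(k/\log k)$. Then every bilinear form of bounded operator norm in the two copies is asymptotically normal, conditionally on a partition whose size grows arbitrarily slowly. The rate $k/\log k$ is that of the Poisson law and is sharp. We apply the theorem to designs that satisfy this moment condition, a spectral condition, and a kurtosis condition, and to populations with bounded effect heterogeneity and bounded second moments. There the reference distribution is asymptotically the true sampling distribution convolved with a centered normal law. This gives confidence limits of nominal asymptotic level for the average treatment effect without knowledge of the estimator's limit law. The design conditions hold for pair-switching rerandomization with equal groups and arbitrary covariates, under growth restrictions on its tuning parameters and running time. If the moment condition is relaxed to $ck/\log k$, for any $c>0$, Fisher's interval can miss the average effect with probability one although the spectral condition holds.
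\end{abstract}

\section{Introduction}\label{sec:intro}

Random assignment gives an experiment comparable groups and a basis for inference. Modern designs improve on the first and can obscure the second. For classical rerandomization \citep{morgan2012}, the limit law of the difference in means is known \citep{li2018}. Faster designs replace rejection sampling by an algorithm, such as greedy switching \citep{krieger2019}, pair-switching rerandomization \citep[PSRR;][]{zhu2023}, or the Gram--Schmidt walk \citep{harshaw2024}. Their assignment probabilities have no usable formula. \citet{zhu2023} left the asymptotic distribution under PSRR open, and \citet{lu2026} modified the sampler in order to recover the classical theory.

Fisher randomization tests appear to avoid this difficulty, because they only require running the algorithm again. \citet{zhu2023} showed how to invert them exactly into confidence intervals. The guarantee, however, assumes that all units have the same effect. Under heterogeneous effects, the limits remain valid for the extreme individual effects \citep{caughey2023}. For the \emph{average} effect, asymptotic justifications rest on a limit theorem for the design at hand \citep{ding2017,wu2021,zhao2021,cohen2022}, and the finite-sample results of \citet{sudijono2026} concern complete, Bernoulli, and matched-pair randomization. For general symmetric designs, \citet{chatto2024} showed that imputing a constant effect gives a conservative variance estimator. A variance does not determine coverage when the shape of the distribution is unknown.

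The obstacle is a single term. Imputing a constant effect adds to the reference statistic a bilinear form in the observed assignment and an independent copy of it. We therefore need the distribution of an inner product of two independent vectors when nothing is known about the dependence within either.

Our first and main contribution is a central limit theorem for this problem. Call the inner product of a random vector with an independent copy its \emph{overlap}. Theorem~\ref{thm:clt} shows that if the limiting moments of the overlap grow more slowly than those of a Poisson variable, then all bilinear forms of bounded operator norm in the two copies are asymptotically mixtures of normal variables. The hypothesis is an upper bound on the moments of one scalar, and the dimension is arbitrary. A spectral condition centers the mixture, and a kurtosis condition reduces it to a single normal law.

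The closest results put structure on at least one vector. Projections on a uniformly random or Gaussian direction are approximately normal scale mixtures \citep{sudakov1978,diaconis1984,dasgupta2006,dumbgen2011}. \citet{duan2021} let one vector have independent coordinates. \citet{jiang2020} considered two isotropic log-concave vectors and related the normality of their inner product to the Kannan--Lov\'asz--Simonovits conjecture. Corollary~\ref{cor:psi} gives the scale-mixture conclusion for any two independent vectors whose linear marginals have uniform tails of order $\exp(-cx^{\beta})$ with $\beta>1$. The conclusion fails at $\beta=1$.

Our second contribution is a convolution theorem for randomization inference. Under the three conditions just mentioned, and with bounded effect heterogeneity and second moments, the reference distribution is asymptotically the sampling distribution of the estimator convolved with a centered normal law. One experiment thus reveals the sampling distribution up to a normal factor. This leads to confidence limits of nominal asymptotic level. It applies to PSRR with equal groups and any covariates, under growth restrictions on the tuning parameters and the running time. We do not compute the limit law under PSRR; we show that inference can do without it.

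Our third contribution is to show that the Poisson rate is a true threshold. Below it, under the spectral and population conditions, Fisher's one-sided limit misses the average effect by a fixed multiple of $n^{-1/2}$ with asymptotic probability at most twice the nominal level. At any positive multiple of the Poisson rate, it can miss with probability one. This happens for a design with the same first and second moments as matched pairs, so randomness metrics built from pairwise assignment probabilities cannot detect it.

Section~\ref{sec:framework} sets up the problem. Section~\ref{sec:clt} states the central limit theorem, and Section~\ref{sec:inference} applies it to inference. Section~\ref{sec:designs} verifies the conditions for several classes of designs, and Section~\ref{sec:dis} discusses limitations. Proofs are in the Appendix.

\section{Randomized experiments and randomization inference}\label{sec:framework}

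\subsection{Framework and notation}

Unit $i=1,\dots,n$ has fixed potential outcomes $Y_i(1)$ and $Y_i(0)$. Write $\tau_i=Y_i(1)-Y_i(0)$, $\tau=n^{-1}\sum_i\tau_i$, and $\mu_i=\{Y_i(1)+Y_i(0)\}/2$. A design is a distribution for the assignment $W\in\{0,1\}^n$. With $S_i=2W_i-1$, the observed outcome is $Y_i=\mu_i+S_i\tau_i/2$. We use the estimator
$$
\widehat\tau=\frac2n\sum_{i=1}^nS_iY_i,
$$
which is the difference in means when the groups have equal size. Its scaled error is $\xi=\sqrt n(\widehat\tau-\tau)=2S^\T\mu/\sqrt n$. We call the law $H_n$ of $\xi$ the sampling distribution.

Limits are taken along a sequence of designs and populations with $n\to\infty$. A prime marks an independent copy, so $W'$ is a fresh draw from the design and $\xi'=2S'^\T\mu/\sqrt n$. The variable $G$ is standard normal and independent of everything else. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\dL$ for the L\'evy distance between laws on $\R$.

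\subsection{Fisher randomization tests and confidence intervals}

The hypothesis that every effect equals $\theta$ imputes the outcome $Y_i+\theta(W_i'-W_i)$ to unit $i$ under $W'$. Let $\widehat\tau(\theta,W')$ be the estimator computed from $W'$ and these outcomes. The one-sided $p$-value and the lower confidence limit are
$$
p(\theta)=P\{\widehat\tau(\theta,W')\ge\widehat\tau\mid W\},\qquad \theta_l=\sup\{\theta:p(\theta)\le\alpha\}.
$$
Throughout, $0<\alpha<1/2$. Upper limits are obtained by changing the sign of the outcomes. The function $p$ is non-decreasing, because $\widehat\tau(\theta,W')$ has slope $1-S^\T S'/n\ge0$ in $\theta$. Direct substitution gives
\begin{equation}\label{eq:decomp}
\sqrt n\{\widehat\tau(\theta,W')-\theta\}=\xi'+D-(\theta-\tau)O,
\end{equation}
where
$$
D=\frac1{\sqrt n}\sum_{i=1}^n(\tau_i-\tau)S_iS_i',\qquad O=\frac1{\sqrt n}\sum_{i=1}^nS_iS_i'.
$$
The term $\xi'$ has exactly the law $H_n$. The term $D$ is the contamination caused by heterogeneous effects. With $\Sigma=E(SS^\T)$, its second moment is
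$$
V_n=E(D^2)=\frac1n\sum_{i,j}(\tau_i-\tau)(\tau_j-\tau)\Sigma_{ij}^2 .
$$

The \emph{reference distribution} $\widehat F_n$ is the conditional law of \eqref{eq:decomp} given $W$, at $\theta=\widehat\tau$. It can be computed from the data and the design. Monte Carlo versions of $p(\theta)$ and $\widehat F_n$ based on a growing number of draws differ from them by $o_P(1)$, which does not affect the asymptotic results below.

\subsection{The overlap of a design}

We call $O$ the overlap of the design. For equal groups, $O=(n-4n_{\mathrm{dif}})/\sqrt n$, where $n_{\mathrm{dif}}$ is the number of pair switches needed to turn $W$ into $W'$. The same count is the denominator in the inversion formula of \citet[Theorem~1]{zhu2023}.

\begin{condition}\label{c:spec}
$L_n=\|\Sigma\|=o(\sqrt n)$.
\end{condition}

\begin{condition}\label{c:mom}
The numbers $b_k=\limsup_n(E|O|^k)^{1/k}$ are finite, and $b_k=o(k/\log k)$ as $k\to\infty$.
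\end{condition}

\begin{condition}\label{c:kurt}
$E(O^4)-3\{E(O^2)\}^2\to0$.
\end{condition}

\begin{condition}\label{c:pop}
The sequences $\max_i|\tau_i-\tau|$ and $n^{-1}\sum_i\mu_i^2$ are bounded.
\end{condition}

Conditions \ref{c:spec}--\ref{c:kurt} concern only the design. When each unit is treated with probability $1/2$, $L_n$ is the eigenvalue metric of randomness reported by \citet{zhu2023}. The second moment $E(O^2)=\|\Sigma\|_F^2/n$ underlies the standard deviation metric of \citet{krieger2019} and the assignment correlation of \citet{nordin2022}. Condition~\ref{c:mom} brings in the higher moments. For comparison, the $L^k$ norm has order $\sqrt k$ for a normal variable, $k/\log k$ for a Poisson variable, and $k$ for a chi-square variable.

\section{A central limit theorem for overlaps}\label{sec:clt}

The main theorem holds for general random vectors. The setting of Section~\ref{sec:framework} corresponds to $U=n^{-1/4}S$ and to $A$ proportional to $\mathrm{diag}(\tau_i-\tau)$.

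\begin{theorem}\label{thm:clt}
For each $n$, let $U$ be a random vector in $\R^{d_n}$ with finite moments, let $U'$ be an independent copy, and let $A$ be a fixed matrix with $\|A\|\le1$. Put $O=U^\T U'$ and $D=U^\T AU'$, and suppose that $O$ satisfies Condition~\ref{c:mom}. Let $N_n\to\infty$ be positive integers. Then there are Borel partitions of $\R^{d_n}$ into at most $N_n$ cells with the following properties, where $J$ and $J'$ are the cells containing $U$ and $U'$, $m=E(D\mid J,J')$, and $v=\Var(D\mid J,J')$.
\begin{enumerate}
\item[(a)] For every bounded Lipschitz function $\varphi$,
\begin{equation}\label{eq:clt}
\sup_{|f|\le1,\,|g|\le1}\Big|E\big[f(U)g(U')\{\varphi(D)-\varphi(m+\sqrt v\,G)\}\big]\Big|\to0 .
\end{equation}
\item[(b)] If $\|E(UU^\T)\|\to0$, then $E(m^2)\to0$.
\item[(c)] If $\|E(UU^\T)\|\to0$ and $O$ satisfies Condition~\ref{c:kurt}, then $v-E(D^2)\to0$ in probability.
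\end{enumerate}
\end{theorem}

The supremum in \eqref{eq:clt} says that the normal noise is asymptotically independent of any pair of events, one determined by $U$ and the other by $U'$. This is why no assumption on the law of $\xi$ will be needed. Some conditioning is unavoidable: $U$ could be a bounded scalar, or a normal vector multiplied by a bounded random scale.

The proof has three ideas. First, Szemer\'edi's regularity argument \citep{szemeredi1978,tao2006} gives a partition such that, within most pairs of cells, the inner products between independent draws behave like independent variables. Second, a double M\"obius inversion then shows that the $k$th conditional cumulant of $O$ is asymptotically the inner product of the $k$th cumulant tensors of the two cells. This calculation is in the spirit of \citet{hooke1956} and \citet{speed1983}. It makes every cumulant asymptotically a positive semidefinite kernel, extending the positivity of moments behind the bounds of \citet{welch1974}. Consequently no cancellation occurs in the moment--cumulant formula, and bounds on moments become bounds on cumulants. Third, Condition~\ref{c:mom} makes the cumulants decay faster than any geometric sequence. By Ostrovskii's extension of the theorem of \citet{marcinkiewicz1939}, only normal laws have this property \citep{linnik1977}.

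\begin{corollary}\label{cor:psi}
Fix $C>0$ and $\beta>1$. For each $d$, let $Z_1$ and $Z_2$ be independent vectors in $\R^d$ with $(E|u^\T Z_j|^k)^{1/k}\le Ck^{1/\beta}\|u\|$ for all $u\in\R^d$, $k\ge1$, and $j=1,2$. As $d\to\infty$, the L\'evy distance from the law of $Z_1^\T Z_2/\sqrt d$ to the set of scale mixtures of centered normal laws tends to zero. The statement is false for $\beta=1$.
\end{corollary}

\section{Inference for the average treatment effect}\label{sec:inference}

Applying Theorem~\ref{thm:clt} to \eqref{eq:decomp} identifies what the reference distribution estimates.

\begin{theorem}\label{thm:conv}
Under Conditions \ref{c:spec}--\ref{c:pop},
$$
\dL\{\widehat F_n,\ H_n*N(0,V_n)\}\to0\quad\text{in probability}.
$$
In particular, if $\widehat F_n$ converges to $N(0,V)$ in probability, then $\limsup_nV_n\le V$ and $\dL\{H_n,N(0,(V-V_n)_+)\}\to0$.
\end{theorem}

The first statement does not require $H_n$ to converge or even to be tight. The second deduces asymptotic normality of the estimator from that of an observable distribution.

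Adding normal noise increases the variance, but it need not increase every tail probability. When $H_n$ has an unknown shape, we can protect the level by considering all sampling distributions that are compatible with Theorem~\ref{thm:conv}. Let $q(H)$ be the lower $(1-\alpha)$ quantile of a law $H$. For a tolerance $\epsilon>0$, define
$$
c_\epsilon=\sup\big\{q(H):\ \dL\{H*N(0,v),\widehat F_n\}\le\epsilon\text{ for some }v\ge0\big\},\qquad
\theta_l^{\epsilon}=\widehat\tau-c_\epsilon/\sqrt n .
$$

\begin{theorem}\label{thm:cover}
Suppose that Conditions \ref{c:spec}, \ref{c:mom}, and \ref{c:pop} hold.
\begin{enumerate}
\item[(a)] For every $t>0$, $\limsup_nP(\theta_l>\tau+t/\sqrt n)\le2\alpha$.
\end{enumerate}
Suppose also that Condition~\ref{c:kurt} holds.
\begin{enumerate}
\item[(b)] If $\widehat F_n$ converges in probability to $N(0,V)$ with $V>0$, or if $H_n$ converges to a continuous unimodal law symmetric about zero, then $\limsup_nP(\theta_l>\tau)\le\alpha$.
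\item[(c)] For every $\epsilon>0$, with no assumption on $H_n$, $\limsup_nP(\theta_l^\epsilon>\tau)\le\alpha$. If $\widehat F_n$ converges in probability to $N(0,V)$, then for every $\eta>0$ and all sufficiently small $\epsilon$,
$$
P(|c_\epsilon-z_{1-\alpha}\sqrt V|\le\eta)\to1,
$$
where $z_{1-\alpha}$ is the standard normal quantile.
\end{enumerate}
\end{theorem}

Thus $\theta_l^\epsilon$ has the nominal asymptotic level, and its protection costs arbitrarily little asymptotically when the reference distribution is normal. The next result shows that neither of the rates in Conditions \ref{c:spec} and \ref{c:mom} can be relaxed.

\begin{theorem}\label{thm:sharp}
Fix $c>0$ and $\alpha\in(0,1/2)$.
\begin{enumerate}
\item[(a)] There is a sequence of designs with equal groups, with the same first and second moments as matched-pair randomization (so that $L_n=2$), and with $\limsup_kb_k(\log k)/k\le c$, whose overlap converges to a centered and scaled Poisson law. For these designs there are populations satisfying Condition~\ref{c:pop} and a number $t>0$ such that $P(\theta_l>\tau+t/\sqrt n)=1$ for all large $n$.
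\item[(b)] There are designs satisfying Condition~\ref{c:mom} with $L_n\le c\sqrt n$, populations satisfying Condition~\ref{c:pop}, and $t>0$ such that $P(\theta_l>\tau+t/\sqrt n)\ge1/2$ for all large $n$.
\end{enumerate}
\end{theorem}

A centered Poisson law is not symmetric. Part (a) therefore also shows that $o(k/\log k)$ is sharp in Theorem~\ref{thm:clt}.

\section{Pair-switching rerandomization and other designs}\label{sec:designs}

Let $M(W)$ be the Mahalanobis distance between the covariate means of the two groups. PSRR starts from a completely randomized assignment. While $M>a$, it proposes a uniformly chosen switch of a treated unit and a control unit. If the proposal has distance $M^*$, it is accepted with probability $\min\{1,(M/M^*)^\gamma\}$. The sequential version applies this search to each of $K$ arriving groups. It uses the distance for all units enrolled so far, and a threshold that may depend on earlier assignments.

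\begin{theorem}\label{thm:designs}
\begin{enumerate}
\item[(a)] If $E\exp(u^\T S)\le\exp(L\|u\|^2/2)$ for all $u\in\R^n$, with $L$ fixed, then Conditions \ref{c:spec} and \ref{c:mom} hold. They still hold after rerandomization by any criterion whose acceptance probability is bounded away from zero.
\item[(b)] If $\max_wP(W=w)\le2^{-n}e^{\Delta_n}$ with $\Delta_n=o(\sqrt n)$, then Conditions \ref{c:spec}--\ref{c:kurt} hold. Under Condition~\ref{c:pop}, $V_n=n^{-1}\sum_i(\tau_i-\tau)^2+o(1)$.
\item[(c)] Consider PSRR $(K=1)$ or its sequential version, with each group split equally and $0\le\gamma<\infty$. Suppose that every threshold is at least $a\in(0,n]$. Suppose also that each search makes at most $T$ proposals and returns an assignment that it has visited. Then, for arbitrary covariates,
$$
\max_wP(W=w)\le2^{-n}\{(n+1)(T+1)(n/a)^\gamma\}^K .
$$
Hence (b) applies whenever $K\{\log(n+1)+\log(T+1)+\gamma\log(n/a)\}=o(\sqrt n)$.
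\end{enumerate}
\end{theorem}

For PSRR with the default $\gamma=10$ and a threshold bounded away from zero, part (c) allows any number of covariates and any cap $T=\exp\{o(\sqrt n)\}$. The cap can be removed if the algorithm stops within that many proposals with probability tending to one. The two designs then differ by $o(1)$ in total variation. This preserves the three facts listed at the start of Appendix~\ref{app:conv}, from which Theorems \ref{thm:conv} and \ref{thm:cover} follow with $V_n$ replaced by $n^{-1}\sum_i(\tau_i-\tau)^2$.

Part (a) covers the Gram--Schmidt walk with assignment probabilities $1/2$ and a fixed robustness parameter $\phi>0$, for which $L=1/\phi$ \citep{harshaw2024}. It also covers every negatively associated design \citep{joagdev1983} with probabilities $1/2$. There $L=2$, by the Cauchy--Schwarz inequality applied to the positive and negative parts of $u$. For the designs in (b), hypercontractivity could be used in place of Theorem~\ref{thm:clt}. The designs in (a) may be supported on an exponentially small fraction of all assignments, so that route is not available for them.

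\section{Discussion}\label{sec:dis}

Limit theorems for randomization inference are usually proved one design at a time. The results above replace that task by conditions on the overlap of two independent assignments and on one eigenvalue. The reason is that sub-Poisson moments of an inner product already force conditional normality.

The results are asymptotic. Our proof gives no useful rate of convergence, and hence no finite-sample rule for choosing $\epsilon$. Condition~\ref{c:mom} is sensitive to rare near-coincidences between assignments, so it has to be proved, as in Section~\ref{sec:designs}, and cannot be confirmed by simulation alone. Condition~\ref{c:spec} forces most assignment probabilities to be close to $1/2$. Unequal allocation requires a different test statistic even under complete randomization \citep{wu2021}, and we have not treated it.

It remains to describe the limits just beyond the threshold. Our Poisson and chi-square examples are both infinitely divisible. We do not know whether all conditional limits are infinitely divisible when $b_k$ grows at most linearly.

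\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Proof of main results}

\subsection{Proof of Theorem~\ref{thm:clt}}

The following lemma is Ostrovskii's theorem \citep{linnik1977}. For completeness we include a proof by the reflection argument of \citet{michelen2019} and \citet{eremenko2021}.

\begin{lemma}\label{lem:ost}
If a law on $\R$ has finite moments and its cumulants satisfy $|\kappa_k|^{1/k}\to0$, then $\kappa_k=0$ for all $k\ge3$.
\end{lemma}

\begin{proof}
The function $\Psi(z)=\sum_{k\ge1}\kappa_kz^k/k!$ is entire, and $|\Psi(z)|\le C_\epsilon e^{\epsilon|z|}$ for every $\epsilon>0$. The derivatives of $e^\Psi$ at zero are the moments of the law. Hence the moment generating function is entire and equals $e^\Psi$. In particular, $u=\mathrm{Re}\,\Psi$ satisfies $u(x+iy)\le u(x)$.

Fix $h>0$. On the strip $0\le y\le h$, consider the harmonic function
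$$
w(x,y)=u(x+iy)-u\{x+i(2h-y)\}.
$$
It is non-negative at $y=0$ and zero at $y=h$. For $\eta>0$, the harmonic function $w+\eta\cosh(x/h)\cos(y/h-1/2)$ is non-negative on the boundary and tends to $+\infty$ as $|x|\to\infty$. Applying the minimum principle and letting $\eta\to0$ gives $w\ge0$ on the strip. Therefore $\partial_yw(x,h)=-2\,\mathrm{Im}\,\Psi'(x+ih)\le0$. Since $h$ is arbitrary, $\mathrm{Im}\,\Psi'\ge0$ on the upper half-plane.

For $l\ge1$ and $r>0$,
$$
\frac{\kappa_{l+1}r^l}{l!}=\frac2\pi\int_0^\pi\mathrm{Im}\,\Psi'(re^{it})\sin(lt)\,dt .
$$
As $|\sin(lt)|\le l\sin t$ on $[0,\pi]$, we get $|\kappa_{l+1}|r^l/l!\le l\kappa_2r$. Letting $r\to\infty$ gives $\kappa_{l+1}=0$ for $l\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
If $\|E(UU^\T)\|\to0$, we first decrease $N_n$, keeping $N_n\to\infty$, so that $N_n\|E(UU^\T)\|^2\to0$.

We use one inequality repeatedly. Let $Z$ be a random vector or tensor with finite moments, $Z'$ an independent copy, and $B$ a linear map with $\|B\|\le1$. For even $j$,
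\begin{equation}\label{eq:dom}
E\langle Z,BZ'\rangle^j=\langle EZ^{\otimes j},B^{\otimes j}EZ^{\otimes j}\rangle\le\|EZ^{\otimes j}\|_F^2=E\langle Z,Z'\rangle^j .
\end{equation}
In particular, each moment of $D$ is bounded for large $n$.

\medskip\noindent\emph{Step 1: choice of the partition.}
For a square-integrable $F=F(U,U')$ and a finite partition $\mathcal P$, define
$$
\irr(F)=\sum_{I,I'\in\mathcal P}\ \sup_{|f|,|g|\le1}\Big|E\big[f(U)g(U')1(J=I,J'=I')\{F-E(F\mid J,J')\}\big]\Big| .
$$
By bilinearity, the suprema may be restricted to functions with values $\pm1$.

Suppose that $\irr(F)>\epsilon$. For each pair of cells choose such functions, so that the sum without absolute values exceeds $\epsilon$. Split each cell according to the values of the $2|\mathcal P|$ functions attached to it. The new partition has at most $|\mathcal P|4^{|\mathcal P|}$ cells, and the conditional expectation of $F$ changes by more than $\epsilon$ in $L^1$. By orthogonality, $E\{E(F\mid J,J')^2\}$ increases by more than $\epsilon^2$. This quantity never decreases under refinement and is at most $E(F^2)$.

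Let $\{\varphi_l\}$ be a countable family that is dense, for locally uniform convergence, in the $1$-Lipschitz functions bounded by $1$. List the variables $O^l$, $D^l$, and $\varphi_l(D)$, $l\ge1$, as $F_1,F_2,\dots$. Starting from the trivial partition, at most $r^2\sum_{i\le r}E(F_i^2)$ refinements give $\irr(F_i)\le1/r$ for all $i\le r$. For large $n$, the resulting number of cells is bounded in terms of $r$ and $(b_k)$ only. Letting $r=r_n\to\infty$ slowly, we obtain partitions with at most $N_n$ cells such that
\begin{equation}\label{eq:reg}
\irr(O^l)\to0,\qquad\irr(D^l)\to0,\qquad\irr\{\varphi(D)\}\to0
\end{equation}
for every $l$ and every bounded Lipschitz $\varphi$. The passage from the $\varphi_l$ to general $\varphi$ uses the tightness of $D$. Cells of probability zero are ignored.

\medskip\noindent\emph{Step 2: conditional cumulants are asymptotically inner products.}
Let $m_k$ and $\kappa_k$ be the $k$th moment and cumulant of $D$ given $(J,J')$. Let $T_k(J)$ be the $k$th cumulant tensor of $U$ given $J$, and put
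$$
\Gamma_k=\langle T_k(J),A^{\otimes k}T_k(J')\rangle .
$$
Let $\kappa_k^\circ$ and $\Gamma_k^\circ$ be the same quantities with $A$ replaced by the identity. We claim that, for every $k$ and every finite $q$,
\begin{equation}\label{eq:key}
\Gamma_k-\kappa_k\to0\quad\text{and}\quad\Gamma_k^\circ-\kappa_k^\circ\to0\quad\text{in }L^q .
\end{equation}
The two proofs are identical, and we give the first.

For a partition $\pi$ of $\{1,\dots,k\}$, let $\pi(i)$ be the block containing $i$, and let $\omega(\pi)=(-1)^{|\pi|-1}(|\pi|-1)!$. Given $(J,J')$, take independent vectors $U_\beta$ and $U'_{\beta'}$, indexed by blocks, with the conditional laws of $U$ and $U'$ respectively. The moment--cumulant formula reads
$$
T_k(J)=\sum_\pi\omega(\pi)E(U_{\pi(1)}\otimes\cdots\otimes U_{\pi(k)}\mid J).
$$
The blocks of the common refinement $\pi\wedge\pi'$ are the non-empty sets $e=\beta\cap\beta'$ with $\beta\in\pi$ and $\beta'\in\pi'$. Writing $D_e=U_\beta^\T AU'_{\beta'}$, we obtain
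\begin{equation}\label{eq:gamma}
\Gamma_k=\sum_{\pi,\pi'}\omega(\pi)\omega(\pi')\,E\Big(\prod_{e\in\pi\wedge\pi'}D_e^{|e|}\ \Big|\ J,J'\Big).
\end{equation}

We replace the factors $D_e^{|e|}$ by $m_{|e|}$, one at a time. One replacement causes the error $E\{(D_e^{|e|}-m_{|e|})Q\mid J,J'\}$, where $Q$ is the product over $e'\ne e$ of either $D_{e'}^{|e'|}$ or $m_{|e'|}$. Put $\nu=\{E(|D|^{k+1}\mid J,J')\}^{1/(k+1)}$ and fix $R\ge1$. Let $\mathcal E$ be the event that $\nu\le R$ and $|D_{e'}|\le R$ for all $e'\ne e$.

No block $e'\neq e$ involves both $U_\beta$ and $U'_{\beta'}$. Given the cells and all the other vectors, $Q1_{\mathcal E}$ therefore has the form $R^kf(U_\beta)g(U'_{\beta'})$ with $|f|,|g|\le1$. Its contribution to the $L^1$ norm of the error is at most $R^k\,\irr(D^{|e|})$. Outside $\mathcal E$ we have $1\le(\nu+\sum_{e'\ne e}|D_{e'}|)/R$. Each $D_{e'}$ has conditional $L^{k+1}$ norm $\nu$, and $|m_l|\le\nu^l$ for $l\le k$. H\"older's inequality thus bounds the remaining contribution by $2kE|D|^{k+1}/R$. Letting $n\to\infty$ and then $R\to\infty$, we see from \eqref{eq:reg} that the error tends to zero in $L^1$.

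Write $\rho\le\pi$ when $\rho$ refines $\pi$. Then
$$
\prod_{e\in\pi\wedge\pi'}m_{|e|}=\sum_{\rho\le\pi,\ \rho\le\pi'}\ \prod_{r\in\rho}\kappa_{|r|}.
$$
After all replacements, the right side of \eqref{eq:gamma} becomes
$$
\sum_\rho\Big\{\sum_{\pi\ge\rho}\omega(\pi)\Big\}^2\prod_{r\in\rho}\kappa_{|r|}=\kappa_k ,
$$
because the inner sum is $1$ if $\rho$ has one block and $0$ otherwise. This proves convergence in $L^1$. By H\"older's inequality, $|\Gamma_k|$ and $|\kappa_k|$ are at most $C_kE(|D|^k\mid J,J')$, which is bounded in each $L^q$ for large $n$. Hence \eqref{eq:key} holds.

\medskip\noindent\emph{Step 3: moment bounds give cumulant bounds.}
The cells $J$ and $J'$ are independent and identically distributed. For any $k_1,\dots,k_r$, therefore,
\begin{equation}\label{eq:pos}
E(\Gamma^\circ_{k_1}\cdots\Gamma^\circ_{k_r})=\big\|E\{T_{k_1}(J)\otimes\cdots\otimes T_{k_r}(J)\}\big\|_F^2\ge0 .
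\end{equation}
Fix $k$ and an even $j$. The conditional moment--cumulant formula and \eqref{eq:key} give
$$
E(O^{jk})=\sum_\rho E\prod_{r\in\rho}\Gamma^\circ_{|r|}+o(1),
$$
where $\rho$ ranges over the partitions of $\{1,\dots,jk\}$. Every term is non-negative by \eqref{eq:pos}. Keep only the $(jk)!/\{j!(k!)^j\}$ partitions into $j$ blocks of size $k$. Using $j!\le j^j$, $k!\le k^k$, and $(jk)!\ge(jk/e)^{jk}$, we get
$$
\limsup_n\{E(\Gamma_k^\circ)^j\}^{1/j}\le jk^k\Big(\frac{e\,b_{jk}}{jk}\Big)^k .
$$
Take $j=4^k$ and set $\epsilon_k=b_{jk}\log(jk)/(jk)$. Condition~\ref{c:mom} gives $\epsilon_k\to0$. Since $\log(jk)\ge k$, the last bound is at most $(4e\epsilon_k)^k$. By \eqref{eq:dom}, $E(\Gamma_k^2)\le E\{(\Gamma_k^\circ)^2\}$. Together with \eqref{eq:key}, this yields
\begin{equation}\label{eq:cum}
\limsup_n\{E(\kappa_k^2)\}^{1/2}\le(4e\epsilon_k)^k .
\end{equation}
The same bound holds for $\kappa^\circ_k$.

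\medskip\noindent\emph{Step 4: proof of (a).}
The random sequences $(\kappa_k)_{k\ge1}$ are tight in $\R^{\mathbb N}$. Let $(\kappa_k^*)$ be a limit in distribution along a subsequence. The set of cumulant sequences of probability laws is closed in $\R^{\mathbb N}$: if all moments converge, then a subsequence of the laws converges weakly, and the limit has the limiting moments. So $(\kappa_k^*)$ is almost surely a cumulant sequence.

By \eqref{eq:cum} and Fatou's lemma, $E\sum_k|\kappa_k^*|r^k<\infty$ for every integer $r\geq1$. Hence $|\kappa_k^*|^{1/k}\to0$ almost surely, and Lemma~\ref{lem:ost} gives $\kappa_k^*=0$ for $k\ge3$. The subsequence was arbitrary, so
\begin{equation}\label{eq:vanish}
\kappa_k\to0\quad\text{and likewise}\quad\kappa_k^\circ\to0\quad\text{in probability, for every }k\ge3 .
\end{equation}

Fix $\varphi$, $\epsilon$, and $R$. By the method of moments, there are $k_0$ and $\eta>0$ with the following property. If a law has mean and variance bounded by $R$ in absolute value, and cumulants of orders $3,\dots,k_0$ bounded by $\eta$, then it integrates $\varphi$ to within $\epsilon$ of the normal law with the same mean and variance. Since $m$ and $v$ are tight, \eqref{eq:vanish} gives
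$$
E\{\varphi(D)\mid J,J'\}-E\{\varphi(m+\sqrt v\,G)\mid J,J'\}\to0\quad\text{in }L^1 .
$$
The supremum in \eqref{eq:clt} is at most the $L^1$ norm of this difference plus $\irr\{\varphi(D)\}$. This proves (a).

\medskip\noindent\emph{Step 5: proof of (b) and (c).}
The matrix $E\{T_1(J)T_1(J)^\T\}$ has rank at most $N_n$ and is dominated by $E(UU^\T)$. By \eqref{eq:dom},
$$
E(m^2)\le E\{(\kappa_1^\circ)^2\}=\|E\{T_1(J)T_1(J)^\T\}\|_F^2\le N_n\|E(UU^\T)\|^2\to0 .
$$
This proves (b).

For (c), put $Q_J=E(UU^\T\mid J)$ and $\bar Q=E(UU^\T)$, and let $\mathcal C=E\{(Q_J-\bar Q)^{\otimes2}\}$. Let $w=E(O^2\mid J,J')=\langle Q_J,Q_{J'}\rangle$. The cumulants $\kappa_1^\circ$, $\kappa_3^\circ$, and $\kappa_4^\circ$ tend to zero in probability, and hence in every $L^q$. Thus $E(O^4)=3E(w^2)+o(1)$, and Condition~\ref{c:kurt} gives $\Var(w)\to0$.

The three terms in
$$
w-E(w)=\langle Q_J-\bar Q,\bar Q\rangle+\langle\bar Q,Q_{J'}-\bar Q\rangle+\langle Q_J-\bar Q,Q_{J'}-\bar Q\rangle
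$$
are uncorrelated, and the last has second moment $\|\mathcal C\|_F^2$. Hence $\|\mathcal C\|_F\to0$. The same decomposition of $E(D^2\mid J,J')=\langle Q_J,AQ_{J'}A^\T\rangle$ bounds its variance by $2\|\mathcal C\|_F\|\bar Q\|_F^2+\|\mathcal C\|_F^2$. This tends to zero, because $\|\bar Q\|_F^2=E(O^2)$ is bounded. Since $v=E(D^2\mid J,J')-m^2$, part (c) follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:psi}}

\begin{proof}
Fix $R$ and let $\widetilde Z_j=Z_j1(\|Z_j\|\le R\sqrt d)$. Since $E\|Z_j\|^2\le4C^2d$, we have $P(\widetilde Z_j\ne Z_j)\le4C^2/R^2$. Put $U=d^{-1/4}(\widetilde Z_1^\T,\widetilde Z_2^\T)^\T$. Conditioning on $U'$ gives $(E|O|^k)^{1/k}\le2CRk^{1/\beta}$, so Condition~\ref{c:mom} holds. Also $\|E(UU^\T)\|\le8C^2/\sqrt d$.

Choose $A$ with $\|A\|=1$ so that $D=\widetilde Z_1^\T\widetilde Z_2'/\sqrt d$. This has the law of $\widetilde Z_1^\T\widetilde Z_2/\sqrt d$. By Theorem~\ref{thm:clt}(a,b) and tightness, its L\'evy distance from the law of $\sqrt v\,G$ tends to zero. The upper limit of the distance in the corollary is therefore at most $8C^2/R^2$, and $R$ is arbitrary.

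For $\beta=1$, let $Z_1$ and $Z_2$ be independent copies of $(\zeta_i\zeta_j)_{1\le i<j\le r}$, where the $\zeta_i$ are independent uniform signs and $d=r(r-1)/2$. Hypercontractivity for polynomials of degree two gives $(E|u^\T Z_1|^k)^{1/k}\le k\|u\|$ \citep[Chapter~9]{odonnell2014}. However,
$$
Z_1^\T Z_2/\sqrt d=\Big\{\Big(\sum_i\zeta_i\zeta_i'\Big)^2-r\Big\}\Big/(2\sqrt d)
$$
converges in law to $(G^2-1)/\sqrt2$, which is not symmetric.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

The proofs of Theorems \ref{thm:conv} and \ref{thm:cover} use the design only through the following facts.
\begin{enumerate}
\item[(i)] The variables $O$ and $D$ are tight and $V_n$ is bounded, by Conditions \ref{c:mom} and \ref{c:pop} and \eqref{eq:dom}.
\item[(ii)] We have $\widehat\tau-\tau\to0$ in probability, because $E(\widehat\tau-\tau)^2\le4L_n\|\mu\|^2/n^2\to0$.
\item[(iii)] Statement \eqref{eq:clt} holds with $m$ replaced by $0$. Under Condition~\ref{c:kurt}, it also holds with $v$ replaced by $V_n$. This is Theorem~\ref{thm:clt} with $U=n^{-1/4}S$, for which $\|E(UU^\T)\|=L_n/\sqrt n$.
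\end{enumerate}

\begin{proof}
Let $F_n=H_n*N(0,V_n)$, and let $\widetilde F_n$ be the conditional law of $\xi'+D$ given $W$. We identify laws with their distribution functions. By (i) and (ii), $(\widehat\tau-\tau)O\to0$ in probability. Hence $\dL(\widehat F_n,\widetilde F_n)\to0$ in probability by \eqref{eq:decomp}, and it suffices to treat $\widetilde F_n$.

Fix $\epsilon=1/r$ with $r$ an integer. Let $\varphi$ equal $1$ on $(-\infty,0]$ and $0$ on $[\epsilon,\infty)$, and be linear in between. For any deterministic sequence $x_n$,
\begin{equation}\label{eq:ramp}
E\{\varphi(\xi'-x_n+D)\mid W\}-E\varphi(\xi'-x_n+\sqrt{V_n}\,G)\to0\quad\text{in }L^1 .
\end{equation}
To see this, clip $\xi'-x_n$ to a large fixed interval and round it to a fine finite grid. By (i) and the Lipschitz property, this changes both terms by arbitrarily little in $L^1$, uniformly for large $n$. For each grid point $y$, apply (iii) to $\varphi(y+\cdot)$. Take $g$ to be the indicator that the rounded value is $y$, and $f$ to be the sign of the resulting conditional expectation given $W$. Summing over $y$ proves \eqref{eq:ramp}.

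Let $x_{n,j}=\inf\{x:F_n(x)\ge j\epsilon\}$ for $j=1,\dots,r-1$. Applying \eqref{eq:ramp} at $x_{n,j}$ and at $x_{n,j}-\epsilon$ gives
$$
\widetilde F_n(x_{n,j}+\epsilon)\ge j\epsilon-o_P(1),\qquad\widetilde F_n(x_{n,j}-\epsilon)\le j\epsilon+o_P(1).
$$
By monotonicity, $\dL(\widetilde F_n,F_n)\le\epsilon+o_P(1)$. This proves the first statement.

If $\widehat F_n$ converges to $N(0,V)$ in probability, then $F_n$ converges to the same law. Along any subsequence on which $V_n\to V_\infty$, the characteristic function of $H_n$ then converges to $\exp\{-(V-V_\infty)t^2/2\}$. Hence $V_\infty\le V$, and $H_n$ converges to $N(0,V-V_\infty)$ along that subsequence. This proves the second statement.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cover}}

\begin{proof}
By \eqref{eq:decomp}, for every $t\ge0$,
\begin{equation}\label{eq:pval}
p(\tau+t/\sqrt n)=P(\xi'+D-tO/\sqrt n\ge\xi-t\mid W).
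\end{equation}
By monotonicity of $p$, the event $\theta_l>\tau+t/\sqrt n$ implies that \eqref{eq:pval} is at most $\alpha$.

(a) Fix $\alpha'\in(2\alpha,1)$, and choose $x_n$ with $P(\xi>x_n)\le\alpha'\le P(\xi\ge x_n)$. Let
$$
\mathcal E=\{p(\tau+t/\sqrt n)\le\alpha,\ \xi\le x_n\}.
$$
Let $\varphi$ equal $0$ on $(-\infty,-t/2]$ and $1$ on $[0,\infty)$, and be linear in between. If $\xi\le x_n\le\xi'$, $\varphi(D)>0$, and $O\le\sqrt n/2$, then the event in \eqref{eq:pval} occurs. Hence
$$
E\{1_{\mathcal E}1(\xi'\ge x_n)\varphi(D)\}\le\alpha P(\mathcal E)+o(1).
$$
Since $E\varphi(sG)\ge1/2$ for every $s\ge0$, fact (iii) shows that the left side is at least $\alpha'P(\mathcal E)/2-o(1)$. Thus $P(\mathcal E)\to0$, and the upper limit in (a) is at most $\alpha'$. Now let $\alpha'\downarrow2\alpha$.

(b) Pass to a subsequence on which $V_n\to V_\infty$. In either case, $H_n$ converges to a symmetric unimodal law $H$, possibly the point mass at zero, and $F=H*N(0,V_\infty)$ is continuous. Therefore $\widetilde F_n\to F$ uniformly in probability, and $p(\tau)=1-F(\xi)+o_P(1)$.

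The set $\{x:1-F(x)\le\alpha\}$ equals $[x_0,\infty)$, where $x_0>0$ and $1-F(x_0)=\alpha$. So $\limsup_nP\{p(\tau)\le\alpha\}\le H([x_0,\infty))$. A symmetric unimodal law gives at least as much mass to $(-x_0,x_0)$ as to any translate of that interval \citep{anderson1955}. By symmetry, $H([x_0,\infty))\le F([x_0,\infty))=\alpha$.

(c) By Theorem~\ref{thm:conv}, the pair $(H_n,V_n)$ is feasible in the definition of $c_\epsilon$ with probability tending to one. Hence
$$
P(\theta_l^\epsilon>\tau)=P(\xi>c_\epsilon)\le P\{\xi>q(H_n)\}+o(1)\le\alpha+o(1).
$$

Now suppose that $\widehat F_n\to N(0,V)$. The pair $(\widehat F_n,0)$ is feasible, so $c_\epsilon\ge z_{1-\alpha}\sqrt V-o_P(1)$. With probability tending to one, every feasible pair satisfies $\dL\{H*N(0,v),N(0,V)\}\le2\epsilon$. If the upper bound failed for arbitrarily small $\epsilon$, there would thus be deterministic pairs $(H^j,v_j)$ with
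$$
H^j*N(0,v_j)\to N(0,V),\qquad q(H^j)>z_{1-\alpha}\sqrt V+\eta .
$$
Comparing characteristic functions shows that $\limsup_jv_j\le V$. Along a subsequence on which $v_j\to v$, it also shows that $H^j\to N(0,V-v)$. Then $q(H^j)\to z_{1-\alpha}\sqrt{V-v}\le z_{1-\alpha}\sqrt V$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
(a) Choose an integer $\lambda$ with $(2/\lambda)^{1/2}\le c$ and $e^{-\lambda}\le\alpha/3$. Let $s=2^h$ with $h\to\infty$. Form $\lambda s$ blocks, each consisting of $s-1$ pairs of units indexed by the nonzero $y\in\mathbb F_2^h$. Thus $n=2\lambda s(s-1)$. Independently for each block $j$, draw $x_j$ uniformly from $\mathbb F_2^h$. In pair $y$ of that block, give the first unit the sign $(-1)^{x_j\cdot y}$ and the second unit the opposite sign. The signs of distinct pairs are uniform and pairwise independent. So the first two moments are those of matched-pair randomization.

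Let $I_j=1(x_j=x_j')$ and $B=\sum_jI_j$. Given $W$, the $I_j$ are independent Bernoulli$(1/s)$ variables. Block $j$ contributes $2(sI_j-1)$ to $S^\T S'$. Hence
$$
O=\frac{2s}{\sqrt n}(B-\lambda)\to(2/\lambda)^{1/2}(\Pi-\lambda)
$$
in law and in all moments, where $\Pi$ is Poisson with mean $\lambda$.

For $u>0$, we have $Ee^{u|\Pi-\lambda|}\le2\exp(\lambda e^u)$ and $|x|^k\le\{k/(eu)\}^ke^{u|x|}$. Taking $u=\log(k/\lambda)$ for $k>\lambda$ gives
$$
b_k\le(2/\lambda)^{1/2}\,2^{1/k}\,\frac{k}{\log(k/\lambda)} .
$$
So $\limsup_kb_k(\log k)/k\le c$.

Let $\mu_i=0$ for all $i$. Let $\tau_i=1$ in the first $\lfloor\alpha s/3\rfloor$ blocks and $\tau_i=0$ elsewhere. Then $\xi=\xi'=0$ and $\tau\to\alpha/(3\lambda)$. If $B_1$ is the sum of the $I_j$ over those first blocks, then
$$
D=\frac{2s}{\sqrt n}(B_1-\tau B).
$$
On the event $\{B_1=0,\ B\ge1\}$, we have $D\le-2s\tau/\sqrt n$. This bound converges to a negative number, which we call $-4t$. The complementary event has probability at most $\alpha/3+e^{-\lambda}\le2\alpha/3$.

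By \eqref{eq:pval}, $p(\tau+2t/\sqrt n)\le2\alpha/3+o(1)$. This $p$-value does not depend on $W$. For large $n$, therefore, $\theta_l\ge\tau+2t/\sqrt n$ under every assignment.

(b) Let $r=\lfloor c\sqrt n\rfloor\ge1$. Assign $r$ units by one common fair coin and all other units by independent fair coins. Then $L_n=r$. Also $Ee^{uO}\le\exp\{(1+c^2)u^2/2\}$, so Condition~\ref{c:mom} holds.

Set $Y_i(1)=-1$ for those $r$ units, and set all other potential outcomes to zero. Then $\tau=-r/n$. With probability $1/2$, the $r$ units are controls and all observed outcomes vanish. In that case $\widehat\tau(\theta,W')=\theta(1-S^\T S'/n)$, so $p(\theta)=2^{-(n-r+1)}$ for $\theta<0$ and $p(\theta)=1$ for $\theta\geq0$. Hence $\theta_l=0>\tau+c/(2\sqrt n)$ for large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:designs}}

\begin{proof}
(a) Expanding the assumed inequality at $u=0$ gives $E(S)=0$ and $L_n\le L$. Conditioning on $S'$ gives $Ee^{tO}\le e^{Lt^2/2}$ for all real $t$, so $b_k\le C\sqrt{Lk}$ for a universal constant $C$. Conditioning the design on an event of probability $p_0$ multiplies $L_n$ by at most $1/p_0$, and $E|O|^k$ by at most $1/p_0^2$.

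(b) Let $f$ be the density of $S$ relative to the uniform law on $\{-1,1\}^n$. For $I\subset\{1,\dots,n\}$, let $\widehat f(I)=E\prod_{i\in I}S_i$. With $\rho=\tanh(t/\sqrt n)$,
$$
Ee^{tO}=\cosh^n(t/\sqrt n)\,E\prod_{i=1}^n(1+\rho S_iS_i')=\cosh^n(t/\sqrt n)\sum_I\rho^{|I|}\widehat f(I)^2 .
$$
The Bonami--Beckner inequality \citep[Chapter~9]{odonnell2014} states that
$$
\sum_I|\rho|^{|I|}\widehat f(I)^2\le\|f\|_{1+|\rho|}^2,
$$
with the norm taken under the uniform law. Since $0\le f\le e^{\Delta_n}$ and $f$ has mean one, the right side is at most $e^{2|\rho|\Delta_n}$, which tends to $1$. The empty set alone contributes $1$. Hence $Ee^{tO}\to e^{t^2/2}$ for every real $t$. All moments of $O$ therefore converge to those of $N(0,1)$, which gives Conditions \ref{c:mom} and \ref{c:kurt}.

Moreover, $n^{-1}\sum_{i\ne j}\Sigma_{ij}^2=E(O^2)-1\to0$. This gives $L_n\le1+o(\sqrt n)$ and the stated form of $V_n$.

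(c) Consider one group, of size $n_k$, and condition on the assignments of earlier groups. Let $a_k\ge a$ be its threshold. For equal allocation, $M$ is at most the squared length of the projection of the enrolled units' sign vector on the span of their centered covariates. Hence $M\le n$.

Put $\widetilde M=\max(M,a_k)$. Until it stops, the search coincides with the Metropolis chain $(W^{(t)})$ that has the same proposals and the stationary law $\pi\propto\widetilde M^{-\gamma}$. Here $t$ counts proposals. Indeed, from a state with $M>a_k$, both procedures always accept a proposal with $M^*\le a_k$, and they treat all other proposals identically.

The initial law gives each equal split the probability $u=1/\binom{n_k}{n_k/2}\le(n+1)2^{-n_k}$. It is therefore bounded by $(u/\min\pi)\,\pi$. Since $\pi$ is stationary, the law of $W^{(t)}$ satisfies the same bound for every $t$. Consequently,
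$$
P(W^{(t)}=w)\le u\,\frac{\max\pi}{\min\pi}\le(n+1)2^{-n_k}(n/a)^\gamma .
$$
The output is one of $W^{(0)},\dots,W^{(T)}$. Summing over $t$ and multiplying over the $K$ groups proves the claim.
\end{proof}

\end{document}
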